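# How Likely Are Multi-Way Ties under Ranked Pairs and Kemeny?

Claude

*Autonomous unpublished manuscript*

## Abstract

Xia (2021) determined the asymptotic likelihood of $k$-way ties among $m$ alternatives for many voting rules, but left a gap for ranked pairs and did not treat the Kemeny rule. We study both rules for fixed $m\ge3$ and $2\le k\le m$, as the number $n$ of voters grows. Our results hold under Impartial Culture. More generally, they hold for the max smoothed likelihood in any closed, strictly positive model whose convex hull contains the uniform distribution.

For ranked pairs we close the gap: the likelihood is $\Theta(n^{-\lceil\log_2k\rceil/2})$ if $k<m$, and $\Theta(n^{-(m-1)/2})$ if $k=m$. For Kemeny with $m\ge7k$, the exponent of $1/n$ lies between $(\log k)^{4/3-o(1)}$ and $O(\log^2k)$. Thus, for large $k$ and $m\ge7k$, Kemeny ties are polynomially more likely than ties under integer scoring rules, and polynomially less likely than ties under ranked pairs.

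Our main technical result concerns the linear ordering polytope. The rankings in a $d$-dimensional face can have $2^{\Omega(\sqrt d)}$ different top alternatives, but never more than $2^{O(d^{3/4}\sqrt{\log d})}$.

## 1 Introduction

Suppose that $n$ voters rank nine candidates independently and uniformly at random. How likely is it that eight candidates share first place? Under Borda, seven independent equations between scores must hold, and each costs a factor of order $n^{-1/2}$. Must every additional winner cost an additional equation? If not, how many winners can a few equations buy?

Xia [10] showed that $k$ winners cost $k-1$ equations under integer scoring rules, maximin, Schulze, STV and Coombs, whenever such a tie is possible. Ranked pairs behaves differently.

**Example 1.** Let the positive majority margins on $\{a,b,c,d,z\}$, from largest to smallest, be on the edges

$$a{\to}z,\ \ d{\to}z,\ \ \{z{\to}b,\ b{\to}a\},\ \ \{z{\to}c,\ c{\to}a\},\ \ b{\to}d,\ \ c{\to}b,\ \ d{\to}c,\ \ a{\to}d,$$

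where braces indicate equal margins. The four ways of breaking these two ties elect $a$, $b$, $c$ and $d$.

Xia exhibited this exponential effect using five auxiliary alternatives per equation, but obtained no matching bound. This leaves the following question.

*How few equations between margins can produce a $k$-way tie?*

**The Model.** As in [10], an adversary assigns each voter a distribution from a set $\Pi$, and the votes are drawn independently. For a rule $r$, the *max smoothed likelihood of $k$-way ties* is

$$\mathrm{Tie}_\Pi(r,k,n)=\sup_{\vec\pi\in\Pi^n}\Pr_{P\sim\vec\pi}\big(|r(P)|=k\big).$$

We always assume that $\Pi$ is closed and *strictly positive*, meaning that all its probabilities are bounded away from zero. Impartial Culture (IC) is the case $\Pi=\{\pi_{\rm uni}\}$, where $\pi_{\rm uni}$ is uniform. Logarithms are binary, and $\ell=\lceil\log k\rceil$ throughout.

**Our Contributions.** The table describes the number $d$ for which the likelihood is $\Theta(n^{-d/2})$, when $\pi_{\rm uni}$ lies in the convex hull $\mathrm{CH}(\Pi)$. For Kemeny, $d$ may depend on the parity of $n$.

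| Rule | Xia [10] | This paper |
|---|---|---|
| Ranked pairs, $k<m$ | $\Omega\big(\frac{\log k}{\log\log k}\big)\le d\le k-1$, and $d\le\ell$ if $m\ge k+5\ell$ | $d=\ell$ |
| Ranked pairs, $k=m$ | $\Omega\big(\frac{\log m}{\log\log m}\big)\le d\le m-1$ | $d=m-1$ |
| Kemeny, $k\ge4$, $m\ge7k$ | not treated | $\Omega\Big(\frac{(\log k)^{4/3}}{(\log\log k)^{2/3}}\Big)\le d\le\frac{\ell(\ell+1)}2$ |

Xia's logarithmic exponent is therefore optimal, and a single losing alternative suffices to attain it. Without a loser, the exponent jumps from logarithmic to linear. Kemeny has an intermediate order of growth, which we bound but do not determine exactly.

**Technical Innovations.** Xia's theorem reduces these probabilities to extremal problems. For ranked pairs, we bound the number of outcomes of tie-breaking, and we let the winners themselves serve as the auxiliary alternatives.

For Kemeny, dimension counting gives only $d\ge\log k$, and arbitrary families of rankings attain this bound. We use the fact that a face is closed under exchanging common prefixes. The main step shows that in any large family of low dimension, two rankings share a prefix that omits some winner.

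### 1.1 Related Work and Discussions

**Likelihood of ties.** Marchant [6] studied all-way ties under scoring methods. The closest work is [10], whose bounds for ranked pairs are the best we know of. From it we take the probabilistic reduction, the idea of encoding winners in binary, and the cycle example for $k=m$. Our count of components for $k=m$ resembles its analysis of Schulze. That count starts from the observation behind the fact that ranked pairs refines Split Cycle [3].

**The linear ordering polytope.** Young [11] studied adjacency in this polytope. Maksimenko [5] showed that the Boolean quadric polytope on $\ell$ bits occurs as a face, with products of bits expressed by comparisons. His face has $\ell+1$ top alternatives. Ours has the same affine type and up to $2^\ell$ of them. We are not aware of an earlier subexponential bound on their number in terms of the dimension.

**Proof techniques.** We use a theorem of Lovett [4]. We also adapt the rank-halving recursion of Nisan and Wigderson [8], a cleaning argument of Gavinsky and Lovett [2], and Gallai's forcing of transitive orientations [1].

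## 2 Preliminaries

**Basic setting.** Let $\mathcal A$ be a set of $m\ge3$ alternatives. A *ranking* is a linear order on $\mathcal A$. Its *top* is its first alternative, and a *prefix* is the set of its first $j$ alternatives for some $j\ge1$. We write $a\succeq b$ if $a\succ b$ or $a=b$.

A *weight vector* assigns numbers $w(a,b)=-w(b,a)$ to the edges $a\to b$. A profile $P$ of $n$ rankings defines the margins $w_P(a,b)$: the number of votes with $a\succ b$ minus the number with $b\succ a$. All margins have the parity of $n$.

**Ranked pairs** ($\mathrm{RP}$) [9]. A *run* considers the edges in non-increasing order of weight. It *fixes* each edge unless that edge closes a directed cycle of fixed edges. An alternative wins if some run fixes no edge into it.

Group the positive edges into *tiers* $T_1,\dots,T_t$ of equal weight, heaviest first, and let $T_0$ contain the edges of weight zero. Following [10], put

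$$\mathrm{Ties}(w)=\sum_{i=1}^t(|T_i|-1)+|T_0|/2.$$

**Kemeny** ($\mathrm{Kem}$). The *Kemeny rankings* of $w$ maximize the score $\sum_{a\succ b}w(a,b)$. Their tops are the winners.

We use two published results.

**Xia's theorem** [10, Theorem 1]. *Let $\mathcal H=\{x\in\mathbb R^{m!}:Ax\le\beta\}$ with $A$ integral, and let the cone $\{x:Ax\le0\}$ have codimension $d$. The supremum over $\Pi^n$ of the probability that the histogram of the profile lies in $\mathcal H$ is $O(n^{-d/2})$. If the cone meets $\mathrm{CH}(\Pi)$, it is $\Theta(n^{-d/2})$ over those $n$ for which $\mathcal H$ contains the histogram of an $n$-vote profile.*

**Lovett's theorem** [4, Theorem 1.1]. *A 0/1 matrix of real rank at most $r$, where $r\ge2$, has deterministic communication complexity $O(\sqrt r\log r)$. Hence it can be partitioned into $2^{O(\sqrt r\log r)}$ constant submatrices.*

## 3 The Tops-of-a-Face Problem and Main Technical Theorems

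For $a\ne b$, let $x_{ab}(\sigma)$ be $1$ if $a\succ b$ in $\sigma$, and $0$ otherwise. We identify $\sigma$ with the vector of these *comparisons*. The *dimension* of a set $X$ of rankings is its affine dimension. A pair of distinct alternatives is *settled on $X$* if all members of $X$ order it in the same way.

**Definition 1 (Face).** A *face* is the set of Kemeny rankings of some weight vector.

These are the vertex sets of the nonempty faces of the linear ordering polytope. Every face comes from an integer weight vector. If an affine function is nonnegative on a face, then its zeros in that face, if there are any, form a face.

**Theorem 1 (Faces with many tops).** *For all $k\ge2$ and $m\ge7k$, there is a face with exactly $k$ tops and dimension at most $\ell(\ell+1)/2$. It is the set of Kemeny rankings of a vector with all entries even, and also of a vector with all entries odd.*

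**Theorem 2 (Limit on the number of tops).** *A face of dimension $d\ge2$ has at most $2^{O(d^{3/4}\sqrt{\log d})}$ tops. The implied constant does not depend on $m$.*

**Remarks on the role of faces.** For each $s\in\{0,1\}^d$, sort the strings $u\in\{0,1\}^d$ lexicographically by $u\oplus s$. These rankings have dimension $d$ and $2^d$ tops, so Theorem 2 fails for arbitrary families. However, they share many prefixes. The following lemma shows that some sharing is unavoidable.

**Definition 2 (Linked family).** A set $X$ of rankings is *linked* if its members have distinct tops, and every common prefix of two different members contains all tops of $X$.

**Lemma 1 (Linked families are small).** *A linked family of dimension at most $d$, where $d\ge2$, has at most $2^{O(d^{3/4}\sqrt{\log d})}$ members.*

The proofs are in Appendix A.

## 4 Smoothed Likelihood of Ties

We first restate Xia's theorem for margins.

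**Lemma 2.** *Let $K$ be a nonempty set of weight vectors defined by finitely many homogeneous linear equations and strict inequalities with integer coefficients. If the equations have rank $d$, then*

$$\sup_{\vec\pi\in\Pi^n}\Pr(w_P\in K)=O(n^{-d/2}).$$

*If $\pi_{\rm uni}\in\mathrm{CH}(\Pi)$ and $K$ contains an all-even (respectively, all-odd) vector, the supremum is $\Theta(n^{-d/2})$ for large even (respectively, odd) $n$.*

*Proof.* We use McGarvey's construction [7]. Take a vote beginning with $a\succ b$, and a vote that reverses the other alternatives and ends with $a\succ b$. Together they raise $w(a,b)$ by $2$ and affect no other pair. So the linear map from histograms to margins is onto.

Starting from zero votes or one vote, we can thus realize any all-even or all-odd vector. Adding pairs of opposite votes realizes it for all large $n$ of the same parity.

Replace each inequality "$<0$" by "$\le-1$" and pull the system back to histograms. The cone in Xia's theorem is the preimage of the closure of $K$. It has codimension $d$, and it contains $\pi_{\rm uni}$, whose margins vanish. ∎

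### 4.1 Ranked Pairs

**Proposition 1.** *For $2\le k\le m$, the minimum of $\mathrm{Ties}(w)$ over weight vectors with exactly $k$ ranked pairs winners is $\ell$ if $k<m$, and $m-1$ if $k=m$. It is attained with $T_0=\emptyset$.*

The proof is in Appendix B.

**Theorem 3 (Max smoothed likelihood of ties: ranked pairs).** *Fix $m\ge3$, $2\le k\le m$, and a closed, strictly positive $\Pi$ with $\pi_{\rm uni}\in\mathrm{CH}(\Pi)$. As $n\to\infty$,*

$$\mathrm{Tie}_\Pi(\mathrm{RP},k,n)=\begin{cases}\Theta\big(n^{-\lceil\log k\rceil/2}\big)&\text{if }k<m,\\ \Theta\big(n^{-(m-1)/2}\big)&\text{if }k=m.\end{cases}$$

*The upper bounds do not require $\pi_{\rm uni}\in\mathrm{CH}(\Pi)$.*

*Proof.* The winners depend only on the ordered list of tiers, and there are finitely many such lists. The vectors with a given list form a set as in Lemma 2, with $d=\mathrm{Ties}(w)$. When $T_0=\emptyset$, this set contains both all-even and all-odd vectors. Now apply Proposition 1. ∎

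For $m=9$, an eight-way tie has likelihood $\Theta(n^{-3/2})$, whereas a nine-way tie has likelihood $\Theta(n^{-4})$.

### 4.2 Kemeny

**Theorem 4 (Max smoothed likelihood of ties: Kemeny).** *There is an absolute constant $\gamma>0$ such that the following hold as $n\to\infty$, for fixed $m$ and $k$ and any closed, strictly positive $\Pi$.*

1. *If $4\le k\le m$, then $\mathrm{Tie}_\Pi(\mathrm{Kem},k,n)=O\big(n^{-\gamma(\log k)^{4/3}/(\log\log k)^{2/3}}\big)$.*
2. *If $k\ge2$, $m\ge7k$ and $\pi_{\rm uni}\in\mathrm{CH}(\Pi)$, then $\mathrm{Tie}_\Pi(\mathrm{Kem},k,n)=\Omega\big(n^{-\ell(\ell+1)/4}\big)$.*

*Proof.* The Kemeny rankings of $w$ form a given face $V$ exactly when the members of $V$ have equal scores and all other rankings score less. The equations have rank $\dim V$, so Lemma 2 applies to each of the finitely many faces. Part 2 now follows from Theorem 1.

A face with $k\ge4$ tops has dimension $d\ge2$, and Theorem 2 gives $\log k=O(d^{3/4}\sqrt{\log d})$. Either $d>\log^2k$ or $\log d\le2\log\log k$. In both cases $d=\Omega\big((\log k)^{4/3}/(\log\log k)^{2/3}\big)$, which proves part 1. ∎

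Part 2 needs some restriction on $m$. Moving a winner from the top of a Kemeny ranking to the bottom shows that its total margin is nonnegative. The total margins sum to zero, so if $k=m$ they all vanish. These equations have rank $m-1$, and the likelihood is then $O(n^{-(m-1)/2})$.

## 5 Future Work

Two questions remain for Kemeny. First, is the dimension $O(\log^2k)$ in Theorem 1 optimal? Our exponent $4/3$ arises from three successive uses of property (1) in Appendix A.3. Second, how many losing alternatives are needed for a polylogarithmic exponent? For ranked pairs the answer is exactly one.

## References

1. T. Gallai. Transitiv orientierbare Graphen. *Acta Math. Acad. Sci. Hungar.*, 1967.
2. D. Gavinsky and S. Lovett. En route to the log-rank conjecture: new reductions and equivalent formulations. *ICALP*, 2014.
3. W. Holliday and E. Pacuit. Split Cycle: a new Condorcet-consistent voting method independent of clones and immune to spoilers. *Public Choice*, 2023.
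4. S. Lovett. Communication is bounded by root of rank. *J. ACM*, 2016. arXiv:1306.1877.
5. A. Maksimenko. Boolean quadric polytopes are faces of linear ordering polytopes. arXiv:1704.06170, 2017.
6. T. Marchant. The probability of ties with scoring methods: some results. *Social Choice and Welfare*, 2001.
7. D. McGarvey. A theorem on the construction of voting paradoxes. *Econometrica*, 1953.
8. N. Nisan and A. Wigderson. On rank vs. communication complexity. *FOCS*, 1994.
9. T. N. Tideman. Independence of clones as a criterion for voting rules. *Social Choice and Welfare*, 1987.
10. L. Xia. How likely are large elections tied? *EC*, 2021. arXiv:2011.03791.
11. H. P. Young. On permutations and permutation polytopes. *Mathematical Programming Study* 8, 1978.

## A Materials for Section 3

### A.1 Proof of Theorem 1

**Step 1: Define the rankings.** Take a binary tree with $k$ leaves and height $\ell$ in which every internal node has two children. Its internal nodes occupy levels $1,\dots,\ell$. Let $L_p$ and $R_p$ be the node sets of the left and right subtrees of an internal node $p$. For now, the alternatives are the $2k-1$ nodes together with $c_1,\dots,c_\ell,z_1,z_2,z_3$.

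For $s\in\{0,1\}^\ell$, let $\tau_s$ be the order of the nodes in which every internal node $p$ at level $i$ satisfies

$$L_p\succ p\succ R_p\ \text{ if }s_i=1,\qquad R_p\succ p\succ L_p\ \text{ if }s_i=0.$$

Call such a node *up* if $s_i=1$ and *down* otherwise. Leaves are always up. Define a ranking with four blocks:

$$\sigma_s=[\text{up nodes}]\succ z_1\succ[c_i:s_i=1]\succ z_2\succ[\text{down nodes}]\succ z_3\succ[c_i:s_i=0].$$

The up nodes follow $\tau_s$, and the down nodes follow the *reverse* of $\tau_s$. Within a block, the $c_i$ are ordered by index.

The top of $\sigma_s$ is the leaf reached by going left at level $i$ exactly when $s_i=1$. So the tops are precisely the $k$ leaves.

**Step 2: Bound the dimension.** Let $t_p$ indicate that $p$ is up, so $t_p$ is either $1$ or a bit of $s$. For distinct nodes $p,q$, let $g$ indicate that $p\succ q$ in $\tau_s$. Then $g$ is $s_i$ or $1-s_i$, where $i$ is the level of their lowest common ancestor. Because of the reversal,

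$$x_{pq}(\sigma_s)=g\,t_p+(1-g)(1-t_q).$$

Every other comparison depends on at most two bits. So all comparisons are multilinear polynomials in $s$ of degree at most two, and the family has dimension at most $\ell+\binom\ell2$.

**Step 3: Find a face with the right blocks.** We pass to smaller faces by imposing conditions that every $\sigma_s$ satisfies. We may always impose a comparison. Once $a\succ b$ is settled, we may also impose that $y$ is not between $a$ and $b$, because $x_{yb}-x_{ya}$ is then the indicator of being between them.

Impose the following conditions:

- $z_1\succ z_2\succ z_3$, and every leaf is above $z_1$.
- Every internal node is above $z_3$ and is not between $z_1$ and $z_2$.
- Every $c_i$ is below $z_1$ and is not between $z_2$ and $z_3$.

On this face define $s_i=x_{c_iz_2}$ and $t_p=x_{pz_1}$. Then $x_{c_jp}=s_j(1-t_p)$ for each internal node $p$. If $p$ is at level $i$, impose $p\succ c_i$. This makes $t_p-s_i$ nonnegative, so we may further impose $t_p=s_i$.

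Each member $\sigma$ of the resulting face has the same blocks as $\sigma_{s(\sigma)}$. Moreover, $s_is_j=s_j-x_{c_jp}$ for any internal node $p$ at level $i$. Hence every quadratic polynomial in $s(\sigma)$ is an affine function on this face.

**Step 4: Force the order inside the blocks.** By Steps 2 and 3, the function $x_{ab}(\sigma)-x_{ab}(\sigma_{s(\sigma)})$ is affine. This gives the following rule.

> Suppose that, on the current face, $a\succ b$ in $\sigma_{s(\sigma)}$ implies $a\succ b$ in $\sigma$. Then the function is nonnegative, so we may impose that the two rankings agree on $\{a,b\}$.

First consider an internal node $p$ and a descendant $q$. If they share a block of $\sigma_s$, then $q\succ p$ when $q\in L_p$, and $p\succ q$ when $q\in R_p$. Thanks to the reversal, this holds in both the up block and the down block. So the opposite order occurs in $\sigma_{s(\sigma)}$ only across blocks, and then it also occurs in $\sigma$. Apply the rule to all these pairs. It applies to the pairs $\{c_i,c_j\}$ for the same reason.

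The only remaining pairs that can share a block consist of $q\in L_p$ and $r\in R_p$ for some $p$. Suppose that $q\succ r$ in $\sigma_{s(\sigma)}$. If they lie in different blocks, then $q\succ r$ in $\sigma$. If they share a block, their order implies that $p$ is in that block too, with $q\succ p\succ r$. We have already imposed agreement on $\{q,p\}$ and $\{p,r\}$, so again $q\succ r$ in $\sigma$. Apply the rule.

The final face is exactly $\{\sigma_s:s\in\{0,1\}^\ell\}$.

**Step 5: Handle $m$ and parity.** Replace each alternative $a$ by consecutive twins $a^1\succ a^2$. This uses $2(2k+\ell+2)\le7k$ alternatives, since $\ell\le k-1$ and $k\ge2$. Put any further alternatives at the bottom in a fixed order. These conditions can be imposed as in Step 3, and they define an affine copy of the set of all original rankings. We obtain a face $V$ with $k$ tops and unchanged dimension.

Let $w$ be an integer vector whose Kemeny rankings are $V$. Then $2w$ is the required all-even vector.

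For each original pair, taken in one orientation $(a,b)$, set $w_0(a^i,b^j)=(-1)^{i+j}$. Give all other pairs, which are settled on $V$, weights $\pm1$. The four terms of each original pair cancel, so the score under $w_0$ is constant on $V$. For large even $M$, the vector $Mw+w_0$ is all-odd and has exactly $V$ as its Kemeny rankings. ∎

### A.2 Proof of Theorem 2

Let $f(d)$ be the largest number of tops of a face of dimension at most $d$, over all $m$. At most $d$ comparisons determine a member of such a face, so $f(d)\le2^d$. Let $V$ be a face of dimension $d\ge2$ with $k$ tops.

**Step 1: Define light prefixes.** Choose $d$ pairs whose comparisons, together with the constant $1$, form a basis of the affine functions on $V$. Call a set of alternatives *light* if it contains at most $d/2$ of these pairs. Singletons are light, and $\mathcal A$ is not.

For $\sigma\in V$, let $U(\sigma)$ be its longest light prefix, and let $z(\sigma)$ be the next alternative. Then $z(\sigma)$ belongs to a basis pair, so it takes at most $2d$ values.

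Let $V_\sigma$ consist of the members of $V$ that agree with $\sigma$ on every pair not contained in $U(\sigma)$. This is a face of dimension at most $\lfloor d/2\rfloor$.

**Step 2: Exchange prefixes.** Suppose that $\sigma,\sigma'\in V$ have a common light prefix $U$. Exchanging their orders on $U$ gives two rankings whose vectors sum to $\sigma+\sigma'$. Both are therefore optimal. Since $U\subseteq U(\sigma)$, one of them lies in $V_\sigma$ and has the top of $\sigma'$.

Choose one member of $V$ for each top. By the exchange, each chosen ranking shares a light prefix with at most $f(\lfloor d/2\rfloor)$ chosen rankings, itself included. Greedily select rankings no two of which share a light prefix, and keep those with the most frequent value $z$ of $z(\sigma)$. This gives a family $Y$ with

$$|Y|\ge\frac{k}{2d\,f(\lfloor d/2\rfloor)}.$$

A common prefix of two different members of $Y$ is not light, so it contains $z$.

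**Step 3: Extract a linked family.** Form the $Y\times Y$ matrix whose $(\sigma,\sigma')$ entry indicates that the top of $\sigma'$ is above $z$ in $\sigma$. Its columns are affine functions of $\sigma$, so its rank is at most $d+1$. Its diagonal entries are $1$.

By Lovett's theorem, some all-one submatrix contains a $2^{-O(\sqrt d\log d)}$ fraction of the diagonal. In the corresponding subfamily, every top is above $z$ in every member. This subfamily is therefore linked, and Lemma 1 gives

$$\log k\le\log f(\lfloor d/2\rfloor)+O\big(d^{3/4}\sqrt{\log d}\big).$$

The right side is nondecreasing in $d$, so it also bounds $\log f(d)$. Iterating and summing the geometric series proves the theorem. ∎

### A.3 Proof of Lemma 1

Steps 1–3 find a large subfamily on which all widely separated pairs are settled. Step 4 bounds the size of this subfamily. We repeatedly use the fact that the affine functions on the family that vanish at a given member form a space of dimension at most $d$.

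**Step 1: Pass to a subfamily whose large subsets have small codimension.** Put $\lambda=d^{1/4}/\sqrt{\log d}$, which is at least $1/2$. Choose a nonempty subfamily $X$ maximizing $\log|X|-(\dim X)/\lambda$, and let $N=|X|$. Then $X$ is linked, and the original family has at most $2^{d/\lambda}N$ members. It suffices to prove

$$\log N=O(\lambda^3\log^2d),$$

because $d/\lambda=\lambda^3\log^2d=d^{3/4}\sqrt{\log d}$. We may assume $N\ge3200d^3$.

For nonempty $S\subseteq X$, put $h(S)=\log(N/|S|)$. Maximality gives $\dim X-\dim S\le\lambda h(S)$. Consequently,

$$\text{the members of }X\text{ order the pairs settled on }S\text{ in at most }2^{\lambda h(S)}\text{ ways.}\tag{1}$$

To see this, orient these pairs so that their comparisons vanish on $S$. As functions on $X$, they span a space of dimension at most $\dim X-\dim S$. The 0/1 values of a basis chosen among them determine the rest.

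**Step 2: Find pivots.** Let $W$ be the set of the $N$ tops, and put $D=\lfloor N/(3200d^3)\rfloor\ge1$. For any alternative $y$, define

$$B_y=\{\sigma\in X:\text{at most }D\text{ elements }u\in W\text{ satisfy }u\succeq y\text{ in }\sigma\}.$$

*Claim: $|B_y|\le2dD$.* Take any nonempty $B\subseteq B_y$. By averaging over the tops of its members, some $\sigma\in B$ has a top $u$ such that $u\succeq y$ holds in at most $D$ members of $B$. Delete these members, which include $\sigma$. What remains is empty or lies in the hyperplane $x_{uy}=0$, which excludes $\sigma$. Each such deletion lowers the dimension, so $d+1\le2d$ deletions exhaust $B_y$. This proves the claim.

Let $Q=\{v\in W:|B_v|\ge D/2\}$, and call its elements *pivots*. Since $\sum_{v\in W}|B_v|=DN$, the claim gives $|Q|\ge N/(4d)$.

Call a pivot $v$ *bad for $y$* if $y\succeq v$ in at least $D/(4d)$ members of $B_v$, and *good for $y$* otherwise. Any member of $B_v$ with $y\succeq v$ lies in $B_y$. Also, each ranking lies in $B_v$ for at most $D$ pivots $v$. So for every alternative $y$, the number of bad pivots is at most

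$$\frac{2dD\cdot D}{D/(4d)}=8d^2D\le\frac{|Q|}{100}.\tag{2}$$

Each pivot is bad for itself, so $|Q|\ge100$.

Fix a pivot $v$. The functions $x_{yv}$ with $v$ good for $y$ all vanish at the member with top $v$. Choose at most $d$ of them that span the rest. Delete from $B_v$ every member on which a chosen function is nonzero. This removes at most $D/4$ members, leaving a set $C_v$ of size at least $D/4$. Thus, with $H=\log(25600d^3)$,

$$h(C_v)\le H,\qquad\text{and }v\succ y\text{ throughout }C_v\text{ whenever }v\text{ is good for }y.\tag{3}$$

**Step 3: Settle all wide pairs.** Let $\rho_\sigma(y)$ be the fraction of pivots strictly above $y$ in $\sigma$. Call $(y,y')$ *wide in $\sigma$* if $\rho_\sigma(y')-\rho_\sigma(y)\ge1/5$. A *witness* for this pair is a pivot $v$ that is good for both $y$ and $y'$ and satisfies $y\succ v\succ y'$ in $\sigma$. By (2), a wide pair has at least $(1/5-2/100)|Q|\ge|Q|/6$ witnesses.

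For each $\sigma\in X$, the functions $x_{y'y}$ of its wide pairs vanish at $\sigma$. Choose at most $d$ of these pairs whose functions span the rest.

Sample $q=\lceil6\ln(2d)\rceil$ pivots independently and uniformly. For a given $\sigma$, the probability that some chosen pair has no sampled witness is at most $d(5/6)^q\le1/2$. Fix a sample that provides all these witnesses for at least half of the rankings in $X$.

Partition $X$ according to the order of all pairs that are settled on $C_v$ for some sampled $v$. By (1) and (3), there are at most $2^{q\lambda H}$ classes. So there is a class $S$ with

$$h(S)\le1+q\lambda H\tag{4}$$

that contains a ranking $\sigma_0$ whose chosen pairs all have sampled witnesses. From now on, $\rho$ and "wide" refer to $\sigma_0$.

Let $v$ be a sampled witness for a chosen pair $(y,y')$. By (3), both $\{y,v\}$ and $\{y',v\}$ are settled on $C_v$, and hence on $S$. Therefore $y\succ v\succ y'$ throughout $S$. All chosen functions thus vanish on $S$, and so does their span. We conclude that

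$$y\succ y'\text{ throughout }S\text{ for every wide pair }(y,y').\tag{5}$$

Let $a$ and $e$ be the highest and lowest pivots in $\sigma_0$, so $\rho(a)=0$ and $\rho(e)\ge0.99$. At least $0.14|Q|$ pivots have $\rho\in[0.4,0.55]$. By (2), one of them, say $u$, is good for both $a$ and $e$. Two consequences of (5) follow.

- **(a)** If $y\succeq u$ in some member of $S$, then $(u,y)$ is not wide. So $\rho(y)<0.75$, and $y\succ e$ throughout $S$.
- **(b)** If $u\succeq y$ in some member of $S$, then $(y,u)$ is not wide. So $\rho(y)>0.2$, and $a\succ y$ throughout $S$.

**Step 4: Bound $|S|$.** Partition $C_u$ according to the order of the pairs settled on $S$, and let $T$ be a largest class. By (1),

$$h(T)\le H+\lambda h(S).\tag{6}$$

Every pair settled on $S$ is settled on $T$, possibly in the opposite direction. By (3), $u\succ a$ and $u\succ e$ throughout $T$.

We show that $|S|\le2^{\lambda h(T)}$. Otherwise, by (1), two different rankings $\sigma,\sigma'\in S$ agree on all pairs settled on $T$. Let $G$ be the graph on $\mathcal A$ whose edges are the pairs on which $\sigma$ and $\sigma'$ disagree. No edge of $G$ is settled on $T$.

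If a vertex is adjacent to neither end of an edge of $G$, it cannot lie between those ends in $\sigma$ or $\sigma'$. Otherwise it would force them into the same order in both rankings. Hence each vertex outside a component of $G$ lies entirely above or entirely below that component, in the same way in both rankings.

The component containing the top of $\sigma$ is therefore a common prefix. Since $X$ is linked, it contains $a$, $u$ and $e$.

Take a shortest path $a=y_0,\dots,y_r=u$ in $G$. By (5), $a\succ u$ in both rankings. The vertices $y_0,\dots,y_{r-2}$ are not adjacent to $u$, so by the observation above they all lie above $u$ in both rankings. The vertex $y_{r-1}$ lies above $u$ in one of them. By (a), every pair $\{y_i,e\}$ is settled on $S$, and hence on $T$.

If $e$ lay between $y_i$ and $y_{i+1}$ on $T$, then the edge $y_iy_{i+1}$ would be settled on $T$, which is impossible. So the whole path lies on one side of $e$ on $T$. Since $u\succ e$ there, we get $a\succ e$ on $T$.

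Now apply the same argument to a shortest path from $e$ to $u$, using (b). It shows that $e$ and $u$ lie on the same side of $a$ on $T$. Since $u\succ a$ there, we get $e\succ a$ on $T$, a contradiction.

**Step 5: Final calculations.** By Step 4, (4) and (6),

$$\log N=h(S)+\log|S|\le(1+\lambda^2)(1+q\lambda H)+\lambda H=O(\lambda^3\log^2d).\qquad∎$$

## B Proof of Proposition 1

**Step 1: There are at most $2^{\mathrm{Ties}(w)}$ winners.** Suppose the edges fixed before a positive tier $T_i$ are given. The subset of $T_i$ that a run fixes is maximal among the subsets that keep the fixed graph acyclic. The possible subsets therefore form an antichain. For a given edge $e\in T_i$, an antichain contains at most one of $E$ and $E\cup\{e\}$ for each $E\subseteq T_i\setminus\{e\}$. So the tier has at most $2^{|T_i|-1}$ outcomes.

In $T_0$, exactly one of each two opposite edges is fixed, since rejecting both would require a cycle of fixed edges. This gives at most $2^{|T_0|/2}$ outcomes.

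After $T_0$, every two alternatives are joined by a fixed path in one direction, so the run has a unique winner. Multiplying the numbers of outcomes gives $k\le2^{\mathrm{Ties}(w)}$, that is, $\mathrm{Ties}(w)\ge\ell$.

**Step 2: The construction for $k<m$.** Put $c_i=\{1,\dots,i\}$ for $0\le i\le\ell$, so $c_0=\emptyset$. Since $\ell+1\le k\le2^\ell$, there is a family $\mathcal F$ of $k$ subsets of $\{1,\dots,\ell\}$ that contains every $c_i$. The alternatives are the members of $\mathcal F$, an alternative $z$, and $m-k-1$ dummies.

The positive edges come in the following groups, in decreasing order of weight. The weights are distinct except within the tiers of group 2.

1. $A\to z$ for each $A\in\mathcal F\setminus\{c_1,\dots,c_\ell\}$.
2. For $i=1,\dots,\ell$, a tier $\{z\to c_i,\ c_i\to c_0\}$.
3. $c_i\to A$ for each $1\le i\le\ell$ and each nonempty $A\in\mathcal F$ with $i\notin A$.
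4. $A\to c_{\max A}$ for each $A\in\mathcal F\setminus\{c_0,\dots,c_\ell\}$.
5. For each remaining pair in $\mathcal F$, one edge $B\to A$, with the pair named so that $A\not\subseteq B$.
6. Edges from all non-dummies to all dummies, and a transitive tournament on the dummies.

Each pair appears once, so $T_0=\emptyset$ and $\mathrm{Ties}(w)=\ell$. The edges of groups 1 and 6 are always fixed, so only members of $\mathcal F$ can win.

Fix $S\in\mathcal F$. In tier $i$ of group 2, consider $c_i\to c_0$ first if $i\in S$, and $z\to c_i$ first otherwise. We check that this run fixes no edge into $S$.

*Group 2.* The first edge of tier $i$ is fixed, because $c_i$ is still isolated. The second is rejected, because it closes a triangle with $c_0\to z$. So no edge into $S$ is fixed: if $S=c_0$, no index lies in $S$, and if $S=c_i$ with $i\ge1$, then $i\in S$.

Call $c_j$ *low* if $j\ge1$ and $j\notin S$. Call the other members of $\mathcal F$, which include $S$, *high*. Every high alternative now reaches $z$ along fixed edges, and $z$ reaches every low alternative. So all later edges from low to high alternatives are rejected.

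*Group 3.* The edges into $S$ come from low alternatives and are rejected.

We also need that every edge $c_i\to A$ of this group with $i\in S$ is fixed. Up to the end of this group, a fixed edge into a high $c_j$ with $j\ge1$ can come only from a high $c_{j'}$ with $j'>j$. Thus every alternative that reaches $c_i$ is a set containing $i$. Since $i\notin A$, the edge $c_i\to A$ closes no cycle.

*Group 4.* An edge $A\to S$ occurs only when $S=c_i$ and $A\subsetneq c_i$ has maximum $i$. Choose $j<i$ with $j\in c_i\setminus A$. The path $c_i\to c_j\to A$ was fixed in group 3, so $A\to S$ is rejected.

If $S$ is none of the $c_i$, then $S\to c_{\max S}$ is fixed, because $S$ has no incoming fixed edge. In all cases, $S$ now equals or reaches $c_i$ for every $i\in S$.

*Group 5.* For an edge $B\to S$, choose $i\in S\setminus B$. The edge $c_i\to B$ was fixed in group 3, or in group 2 if $B=c_0$. So $S$ reaches $B$, and $B\to S$ is rejected.

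Hence the winners are exactly the $k$ members of $\mathcal F$.

**Step 3: The case $k=m$.** Suppose that every alternative wins. Let $G_i$ be the graph on $\mathcal A$ with edges $T_1\cup\dots\cup T_i$. Let $\eta_i$ be its number of weakly connected components, so $\eta_0=m$.

An edge $a\to b$ of $T_i$ is rejected in a run that elects $b$, so it lies on a directed cycle of $G_i$. Deleting one edge of $T_i$ therefore leaves the components of $G_i$ unchanged. This gives $\eta_{i-1}-\eta_i\le|T_i|-1$.

Pairs in different components of $G_t$ have weight zero, so $|T_0|/2\ge\eta_t-1$. Summing these inequalities gives $\mathrm{Ties}(w)\ge m-1$.

For equality we use the example from [10]. Let $T_1$ be a directed cycle through all alternatives, and give the other pairs distinct, smaller, positive weights. Then $\mathrm{Ties}(w)=m-1$ and $T_0=\emptyset$. If the cycle edge into $b$ is considered last in $T_1$, it is rejected and $b$ reaches every other alternative. So every $b$ wins. ∎
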